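# Where to Evaluate the Source: Optimal Source Budgets for Bayesian Optimization with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive model of knowledge transfer, the target function is a source function plus an independent difference. The guarantee of Lin et al. (2026) for this model depends on the source data only through their number. We ask how many source evaluations are needed, and where they should go, if all of them precede the first target evaluation. Suppose that the source is Matérn-$\nu$ on $[0,1]^d$, the difference is smooth, and the target budget is enough to learn the difference but too small to reach simple regret $\eta$ unaided. We prove that, up to logarithmic factors, the necessary and sufficient number of source evaluations is
$$\eta^{-2}\quad(\nu\le1),\qquad \eta^{-2-d(\nu-1)/\nu}\quad(1\le\nu\le2),\qquad \eta^{-(2\nu+d)/(2\nu-2)}\quad(\nu\ge2).$$
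The information-gain bound asks for $\eta^{-2-d/\nu}$. The optimal exponent is smaller for every $\nu$, is free of the dimension for rough sources, and peaks at $\nu=2$. Adaptive collection of source data gives a polynomial saving exactly when $\nu<2$. We also show that the log of an optimizer is worth at most as many well-placed evaluations as the cumulative regret it incurred.

## 1 INTRODUCTION

An expensive experiment often has a cheap relative. A simulator can be run long before a material is synthesized, and a small network can be tuned before the large one exists. Bayesian optimization (BO) with knowledge transfer uses the records of such a source task to save evaluations of the target task.

Lin et al. (2026) model the target as $f=g+\delta$, where the source $g$ and the difference $\delta$ are independent Gaussian processes (GPs) whose kernels may differ. Their tuning experiments pair a Matérn source with a squared exponential (SE) difference. After $N$ source and $T$ target evaluations, their bound on the average regret of the DeltaBO algorithm, and hence on the simple regret of its output, is
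$$\tilde{\mathcal O}\Big(\sqrt{\gamma_{g,N}/N+\gamma_{\delta,T}/T}\Big),$$
where $\gamma$ denotes information gain. With the Matérn rate $N^{d/(2\nu+d)}$ for $\gamma_{g,N}$ (Vakili et al., 2021), accuracy $\eta$ calls for $N\approx\eta^{-2-d/\nu}$ and $T\approx\eta^{-2}$.

That value of $N$ is the cost of learning $g$ everywhere. One might instead evaluate $g$ only near its own maximizer, but $\delta$ can move the maximizer across the domain. This raises our question: *if the source must be evaluated before anything is known about the difference, how many evaluations are needed, and where should they go?*

For $\nu<2$, the answer lies between these extremes. A rough source has a thin set of points that a smooth difference can turn into a maximizer, and this set can be found without seeing the target.

**Table 1:** Exponent of $1/\eta$ in the source budget.

| Source data | $\nu\le1$ | $1<\nu<2$ | $\nu\ge2$ | Matching lower bound |
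|---|---|---|---|---|
| DeltaBO bound | $2+\frac d\nu$ | $2+\frac d\nu$ | $2+\frac d\nu$ | Not given |
| Best fixed design (ours) | $2+\frac d\nu$ | $2+\frac d\nu$ | $\frac{2\nu+d}{2\nu-2}$ | Yes |
| Best adaptive design (ours) | $2$ | $2+\frac{d(\nu-1)}{\nu}$ | $\frac{2\nu+d}{2\nu-2}$ | Yes |

**Contributions.**

- We determine the optimal source budget for adaptive and for fixed designs, for all $\nu>0$ and $d\ge1$ (Theorem 1). With an SE difference, $\eta^{-t}$ target evaluations suffice for any $t>1$.
- For $\nu<2$, one run of our HullBO algorithm serves all differences with bounded first and second derivatives, including those that depend on the source (Theorem 2).
- We determine the least regret that must be incurred on the source task for its log to support transfer (Theorem 3).

**Technical novelties.**

- We reduce all smooth differences to a $d$-parameter family of paraboloids, and eliminate candidates against the whole family at once.
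- We prove that any accurate procedure must have sampled heavily near its own output. The lower bounds then follow by estimating how often a source point, chosen in advance, can land there.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed ball. The sup norm $\|\cdot\|_\infty$ and Lipschitz constant $\operatorname{Lip}$ are taken on $\mathcal D=[0,1]^d$. We set $L=\log(1/\eta)$, and all statements are for sufficiently small $\eta$. Constants $c,C>0$ may change from line to line. They depend only on $d$, the kernels, the noise levels and fixed exponents. A tilde hides factors $L^C$. An event is *negligible* if its probability is $\mathcal O(\eta^K)$ for every $K$.

## 2 RELATED WORK

**Without theoretical guarantees.** Multi-task GPs (Swersky et al., 2013) and learned search spaces (Perrone et al., 2019) are established ways to reuse related tasks. Our shortlist is a learned search space with a guarantee. In materials science, Novick et al. (2024) direct evaluations of a GP toward its convex hull, which is close in spirit to our source phase. Learning a discrepancy from evaluations of both functions at common inputs goes back at least to Kennedy and O'Hagan (2000).

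**With theoretical guarantees.** The closest work is Lin et al. (2026), which follows Shilton et al. (2017). Their theorem is stated for arbitrary source inputs, but its variance estimate (their Lemma 4) needs the inputs to be spread out. If all inputs coincide, the posterior variance elsewhere does not vanish. We do not use that estimate. Chen and Tong (2026) use offline predictions to improve the constant in the GP-UCB bound. In multi-information-source optimization (Poloczek et al., 2017), the source stays available during the target phase, which our setting excludes.

For a single strongly concave function of smoothness $\nu\ge2$, the exponent $\nu/(\nu-1)$ for active queries is due to Polyak and Tsybakov (1990). The exponent $(2\nu+d)/(2\nu-2)$ corresponds to the known passive rate (see Akhavan et al., 2024). In that range, our contribution is that even an *adaptive* source design pays the passive rate. Wang et al. (2018) compare active and passive designs for a single smooth objective. Counting near-optimal grid points underlies the analyses of Brownian motion by Grill et al. (2018) and Wang et al. (2022).

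The conflict between low regret now and good decisions later appears in Bubeck et al. (2011) and Xu et al. (2024). Prevost et al. (2026) study transfer from adaptive source policies with finitely many arms.

Two ideas come from probability. First, the points where a paraboloid touches a rough potential are the regular Lagrangian points of the Burgers equation. In one dimension, with fractional Brownian velocity, their dimension is the Hurst index, which corresponds to $\nu-1$ here (Sinai, 1992; She et al., 1992; Molchan, 2017). We claim no novelty for this geometric picture, and we prove the finite-resolution count that we need. Its method, a Cameron–Martin shift combined with the location of the maximum, follows Molchan (1999). Second, our Lemma 4 is an elementary relative of the stability bounds for Gaussian maximizers in Ota (2026).

## 3 PRELIMINARIES

### 3.1 Gaussian Processes

All processes are centered, stationary, continuous and defined on $\mathbb R^d$. The Matérn-$\nu$ kernel has spectral density proportional to $(\lambda^2+|\omega|^2)^{-\nu-d/2}$, with $\lambda>0$. For a process $g$ with this kernel, the reproducing kernel Hilbert space (RKHS) has norm
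$$\|\phi\|_g^2=c\int|\hat\phi(\omega)|^2(\lambda^2+|\omega|^2)^{\nu+d/2}d\omega .$$
We use three standard facts.

**(G1) Bumps.** If $\chi\in C_c^\infty$ and $r\le1$, a change of variables gives $\|\chi((\cdot-z)/r)\|_g\le C_\chi r^{-\nu}$.

**(G2) Cameron–Martin formula** (Bogachev, 1998). For $\phi$ in the RKHS, $\mathbb E\,\Phi(g+\phi)=\mathbb E[\Phi(g)Z_\phi]$. Here $Z_\phi=\exp(W_\phi-\|\phi\|_g^2/2)$, and $W_\phi\sim\mathcal N(0,\|\phi\|_g^2)$ is linear in $\phi$.

**(G3) Posterior variance.** Suppose that $g$ is observed at sequentially chosen points $z_i$ with independent Gaussian noise of variances $\sigma_i^2$. The posterior is Gaussian and has the same formulas as for a fixed design. For a bounded linear functional $\ell$ on the RKHS and any nonzero $\phi$ in it,
$$\operatorname{Var}(\ell(g)\mid\text{data})\ge\frac{\ell(\phi)^2}{\|\phi\|_g^2+\sum_i\phi(z_i)^2/\sigma_i^2}.$$
Indeed, the variance equals $\min_\alpha\{\|\ell-\sum_i\alpha_ik_g(z_i,\cdot)\|_g^2+\sum_i\alpha_i^2\sigma_i^2\}$, and Cauchy–Schwarz applies.

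### 3.2 Problem Setup

**Assumption 1 (Additive model).** We have $f=g+\delta$ with $g$ and $\delta$ independent. The source kernel is Matérn-$\nu$ with $\nu>0$. The difference kernel is either SE, or Matérn-$\mu$ with $\mu>\max(\nu,2)$. Both kernels are known and have fixed positive amplitudes.

A *procedure* first makes $N$ evaluations of $g$, at points $z_1,\dots,z_N\in\mathcal D$. It then makes $T$ evaluations of $f$ and outputs $\hat x\in\mathcal D$. The noise is independent and Gaussian, with variance $\sigma_0^2>0$ on the source and $\sigma^2>0$ on the target. Each choice may depend on all earlier responses and on independent randomness. The source design is *fixed* if $z_1,\dots,z_N$ do not depend on the responses.

Let $x_*$ maximize $f$ on $\mathcal D$, and let $\Delta(x)=f(x_*)-f(x)$. A procedure is *$\eta$-accurate* if $\mathbb E\Delta(\hat x)\le\eta$. Let $N_{\rm ad}(\eta,T)$ be the least $N$ for which an $\eta$-accurate procedure exists. Define $N_{\rm fix}(\eta,T)$ in the same way for fixed source designs.

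Our exponents are
$$s=\min(\nu,2),\qquad q=2\nu-s,\qquad d_*=d\,(s-1)_+,$$
$$a=\frac{2\nu+d_*}{q},\qquad a_{\rm fix}=\frac{2\nu+d}{q},\qquad b=\frac{2\nu}{q}.$$
We set $b_\delta=1$ for an SE difference and $b_\delta=(2\mu+d)/(2\mu-2)$ for a Matérn difference.

## 4 THE HULLBO ALGORITHM

HullBO keeps a point only if some smooth difference could make it nearly optimal.

**Paraboloids as test differences.** Define
$$\mathcal B=\{u\in C^1(\mathcal D):|\nabla u|\le L,\ \operatorname{Lip}(\nabla u)\le L\},$$
$$\pi_\theta(x)=\theta\cdot x-L|x|^2,\qquad \theta\in\Theta=[-3L,3L]^d.$$
Suppose that $u\in\mathcal B$ and that $x$ maximizes $g+u$ on $\mathcal D$. Take $\theta=\nabla u(x)+2Lx\in\Theta$. Then
$$\pi_\theta(y)-\pi_\theta(x)=\nabla u(x)\cdot(y-x)-L|y-x|^2\le u(y)-u(x).$$
Hence, for all $y\in\mathcal D$,
$$0\le(g+u)(x)-(g+u)(y)\le(g+\pi_\theta)(x)-(g+\pi_\theta)(y).\tag{1}$$
So $x$ also maximizes $g+\pi_\theta$, and any point that is nearly optimal for $g+\pi_\theta$ is nearly optimal for $g+u$.

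**Refinement of the source for $\nu<2$.** Let $h_k=2^{-k}$, $\mathcal G_k=h_k\mathbb Z^d\cap\mathcal D$ and $\varepsilon_k=L^2h_k^\nu$. Let $k_*$ be the first level with $\varepsilon_k\le\eta/L$.

> **Algorithm 1: HullBO source refinement**
>
> **Inputs:** accuracy $\eta$, smoothness $\nu<2$, source budget $N$. Set $\mathcal C_0=\mathcal G_0$.
>
> For $k=0,\dots,k_*$:
>
> 1. Stop if the remaining budget cannot pay for step 2.
> 2. Evaluate each $z\in\mathcal C_k$ exactly $\lceil h_k^{-2\nu}\rceil$ times. Let $\hat g_k(z)$ be the average.
> 3. Let $\mathcal K_k$ contain those $z\in\mathcal C_k$ for which some $\theta\in\Theta$ satisfies $(\hat g_k+\pi_\theta)(z)\ge\max_{\mathcal C_k}(\hat g_k+\pi_\theta)-3\varepsilon_k$.
> 4. Let $\mathcal C_{k+1}$ contain the points of $\mathcal G_{k+1}$ within sup-distance $h_k$ of $\mathcal K_k$.
>
> **Output:** the shortlist $\hat{\mathcal C}=\mathcal C_{\hat k}$ and the values $\hat g=\hat g_{\hat k}$, where $\hat k$ is the last completed level.

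Each test in step 3 is a linear feasibility problem in $d$ variables. The points that pass lie near the upper hull of the graph of $\hat g_k-L|\cdot|^2$.

**Grid estimator.** Given a smoothness $m>0$ and a mesh $h$ with $1/h\in\mathbb N$, put $p=\max(1,\lfloor m\rfloor)$. Let $I_h$ be continuous piecewise polynomial interpolation, of degree $p$ in each coordinate, on cubes of side $h$ with equally spaced nodes. The *grid estimator* averages $\lceil h^{-2m}\rceil$ observations at each node and applies $I_h$. It uses at most $Ch^{-2m-d}$ observations.

Put $w=\sqrt\eta/L$. For $m>1$, the *slope mesh* is the largest such $h$ with $2Lh^{m-1}\le w$. When $\nu\ge2$, HullBO replaces Algorithm 1 by the grid estimator $\hat g$, with $m=\nu$ and the slope mesh, and sets $\hat{\mathcal C}=\mathcal D$.

**Learning the difference.** Suppose that $T=\lfloor\eta^{-t}\rfloor$ with $t>b_\delta$. For a Matérn difference take $m=\mu$. For an SE difference fix any $m>2$ with $(2m+d)/(2m-2)<t$. Run the corresponding grid design, at the slope mesh, once in the source phase and once in the target phase. Subtracting paired responses gives observations of $\delta$ with independent noise of variance $\sigma^2+\sigma_0^2$. Let $\hat\delta$ be the resulting grid estimator.

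**Output rule.** Return $\hat x\in\arg\max_{\hat{\mathcal C}}(\hat g+\hat\delta)$. Any unused evaluations are made arbitrarily and ignored.

## 5 THEORETICAL ANALYSIS

Upper bounds are proved in Appendix A and lower bounds in Appendix B.

### 5.1 Source Budget Analysis

**Theorem 1 (Optimal source budget).** *Under Assumption 1, fix $t\in(b_\delta,b)$ and let $T=\lfloor\eta^{-t}\rfloor$. Then*
$$N_{\rm ad}(\eta,T)=\tilde\Theta(\eta^{-a}),\qquad N_{\rm fix}(\eta,T)=\tilde\Theta(\eta^{-a_{\rm fix}}).$$
*HullBO attains the first rate.*

For an SE difference, the interval for $t$ is $(1,2)$ when $\nu\le2$ and $(1,\nu/(\nu-1))$ when $\nu>2$. For a Matérn difference it is nonempty once $\mu$ is large enough, which for $\nu\le2$ means $\mu>2+d/2$. Throughout the interval, the lower bound shows that the target evaluations cannot succeed alone. It also shows that raising $t$ does not reduce the source exponent.

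The source phase has a stronger guarantee, which needs neither Gaussianity nor independence of the difference.

**Theorem 2 (One source run serves all smooth targets).** *Let $g$ be Matérn-$\nu$ with $\nu<2$. There is a constant $C_0$ such that the following holds when Algorithm 1 has budget $N\ge L^{C_0}\eta^{-a}$. For a random variable $\Xi$ with $\mathbb E\,\Xi\le\eta$, simultaneously for all $u\in\mathcal B$, every maximizer $x$ of $\hat g+u$ on $\hat{\mathcal C}$ satisfies*
$$\max_{\mathcal D}(g+u)-(g+u)(x)\le\Xi.$$
*Moreover, $\mathbb E|\hat{\mathcal C}|=\tilde{\mathcal O}(\eta^{-d_*/\nu})$.*

*Remark.* For $\nu\le1$, the shortlist has polylogarithmic expected size and costs $\tilde{\mathcal O}(\eta^{-2})$ evaluations. Appendix B shows that $\tilde\Omega(\eta^{-2})$ evaluations are needed even for one target whose difference is revealed in advance. Preparing for all smooth targets thus costs the same as solving one, up to logarithms.

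### 5.2 Bounds for Optimizer Logs

Source data often come from an earlier optimization run. Let
$$R^{(0)}_N=\mathbb E\sum_{i=1}^N\Big(\max_{\mathcal D}g-g(z_i)\Big)$$
be the expected cumulative regret of that run on its own task.

**Theorem 3 (Source regret needed for transfer).** *In the setting of Theorem 1, fix $K>0$. Every $\eta$-accurate procedure with $N\le\eta^{-K}$ has $R_N^{(0)}=\tilde\Omega(\eta^{-a})$. HullBO is $\eta$-accurate with $R_N^{(0)}=\tilde{\mathcal O}(\eta^{-a})$.*

**Corollary 1.** *In the same setting, suppose that the source data are the log of an optimizer with $R_N^{(0)}\le N^\beta\operatorname{polylog}N$, where $0<\beta\le1$. Then $\eta$-accuracy requires $N=\tilde\Omega(\eta^{-a/\beta})$. Any such optimizer can be modified to attain this length while keeping the order of its regret bound.*

*Proof.* Either $N>\eta^{-a/\beta}$, or Theorem 3 applies with $K=a/\beta$. For the modification, run the source phase of HullBO first. This adds $\tilde{\mathcal O}(\eta^{-a})=\tilde{\mathcal O}(N^\beta)$ to the regret. ∎

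In particular, a log with square-root regret must be as long as the *square* of the optimal source budget.

### 5.3 Theory-Driven Guidelines for Practice

For a Matérn-5/2 source, a space-filling design has the optimal exponent. For Matérn-3/2, adaptive collection lowers the exponent from $2+2d/3$ to $2+d/3$. For Matérn-1/2, it lowers the exponent from $2+2d$ to $2$. When the data come from an optimizer, their number can greatly overstate their value, because a good optimizer avoids regions that a later target may need.

These conclusions concern exponents at fixed $d$. Our logarithmic factors have powers that grow with $d$, and we report no experiments.

## 6 CONCLUSION

We determined, up to logarithms, how many source evaluations transfer requires for a Matérn source and a sufficiently smooth difference. The relevant dimension is $d(\min(\nu,2)-1)_+$, and adaptive collection is needed to benefit from it. Our results concern simple regret on the target. They leave open the optimal logarithmic factors, the effect of limiting the number of adaptive batches, and differences that are only slightly smoother than the source.

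## References

- Akhavan, Gogolashvili and Tsybakov (2024). Estimating the minimizer and the minimum value of a regression function under passive design. *JMLR*.
- Bogachev (1998). *Gaussian Measures*. AMS.
- Bubeck, Munos and Stoltz (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.*
- Chen and Tong (2026). Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315.
- Grill, Valko and Munos (2018). Optimistic optimization of a Brownian. *NeurIPS*.
- Kennedy and O'Hagan (2000). Predicting the output from a complex computer code when fast approximations are available. *Biometrika*.
- Lin, Zhao, Kolar and Liu (2026). Provable accelerated Bayesian optimization with knowledge transfer. *AISTATS*; arXiv:2511.03125.
- Molchan (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*
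- Molchan (2017). The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.*; arXiv:1611.02521.
- Novick et al. (2024). Probabilistic prediction of material stability: integrating convex hulls into active learning. *Materials Horizons*.
- Ota (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
- Perrone et al. (2019). Learning search spaces for Bayesian optimization. *NeurIPS*.
- Poloczek, Wang and Frazier (2017). Multi-information source optimization. *NeurIPS*.
- Polyak and Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*
- Prevost, Mathieu, Radji and Maillard (2026). Transfer learning in bandits from unknown adaptive policies. arXiv:2610.21582.
- She, Aurell and Frisch (1992). The inviscid Burgers equation with initial data of Brownian type. *Comm. Math. Phys.*
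- Shilton, Gupta, Rana and Venkatesh (2017). Regret bounds for transfer learning in Bayesian optimisation. *AISTATS*.
- Sinai (1992). Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.*
- Swersky, Snoek and Adams (2013). Multi-task Bayesian optimization. *NeurIPS*.
- Vakili, Khezeli and Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- Wang, Balakrishnan and Singh (2018). Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
- Wang, Tan and Scarlett (2022). Tight regret bounds for noisy optimization of a Brownian motion. *IEEE Trans. Signal Process.*; arXiv:2001.09327.
- Xu, Zhang and Murphy (2024). The fallacy of minimizing cumulative regret in the sequential task setting. Preprint.

# Supplementary Materials

## A Proofs of the Upper Bounds

Every length scale below is at least $\eta^C$, so every grid has at most $\eta^{-C}$ points. Since $\|f\|_\infty$ and $\|g\|_\infty$ have finite second moments, negligible events contribute $o(\eta)$ to expected simple regrets.

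### A.1 Auxiliary Lemmas

**Lemma 1 (Regularity).** *Let $u$ be a GP with spectral density at most $C(1+|\omega|)^{-2m-d}$, and fix $K$. Outside a negligible event, the following hold for all $h\in[\eta^K,1]$.*

*(a) If $x,y\in\mathcal D$ and $|x-y|\le h$, then $|u(x)-u(y)|\le L^2h^{\min(m,1)}$. If $m>1$, then also $|\nabla u(x)-\nabla u(y)|\le L^2h^{\min(m,2)-1}$. If $m>2$, then $u\in\mathcal B$.*

*(b) If $1/h\in\mathbb N$, then $\|u-I_hu\|_\infty\le Lh^m$. If also $m>1$, then $\operatorname{Lip}(u-I_hu)\le Lh^{m-1}$.*

*For any given such mesh, the error of the grid estimator obeys (b) with $2L$ in place of $L$, outside a negligible event.*

*Proof.* Write $u=\sum_{j\ge0}u_j$, where $u_0$ carries the frequencies $|\omega|\le1$ and $u_j$ carries $2^{j-1}<|\omega|\le2^j$. Each derivative of $2^{jm}u_j(2^{-j}\cdot)$ has variance bounded uniformly in $j$. By Sobolev embedding, its expected supremum on a unit cube is also bounded. Apply Gaussian concentration and take a union bound over $2^{jd}$ cubes and over $j$. Except with probability $e^{-L^{5/4}}$,
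$$\|\partial^\alpha u_j\|_\infty\le C\sqrt{L^{5/4}+j}\;2^{j(|\alpha|-m)}\qquad\text{for all }j\text{ and }|\alpha|\le p+1.$$

For (a), apply $|v(x)-v(y)|\le\min(2\|v\|_\infty,h\|\nabla v\|_\infty)$ to $v=u_j$ and to its first derivatives, and sum over $j$. The factor in front of the stated power of $h$ is at most $CL^{13/8}\le L^2$. If $m>2$, the derivatives of order at most two sum to at most $CL^{5/8}$, so $u\in\mathcal B$.

For (b), $I_h$ reproduces polynomials of degree $p$. Taylor's theorem therefore gives
$$\|v-I_hv\|_\infty\le C\min(\|v\|_\infty,\ h^{p+1}\|\nabla^{p+1}v\|_\infty),$$
$$\operatorname{Lip}(v-I_hv)\le C\min(\|\nabla v\|_\infty,\ h^{p}\|\nabla^{p+1}v\|_\infty).$$
Since $p+1>m$, the sums over $j$ are geometric on both sides of $2^j=1/h$. They are at most $CL^{5/8}h^m$ and, for $m>1$, $CL^{5/8}h^{m-1}$.

Finally, outside a negligible event, every averaged noise term is at most $L^{5/8}h^m$ in absolute value. Interpolation multiplies this by at most $C$ in sup norm and $C/h$ in Lipschitz constant. ∎

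Lemma 1 applies to $g$ and $f$ with $m=\nu$. It applies to $\delta$ with the value $m>2$ chosen in Section 4.

Put $\kappa=L^{-2}$. Given a finite set $F$ and a function $v$, call $z\in F$ a *near-peak* of $v$ on $F$ if
$$v(y)-v(z)\le\kappa|y-z|^\nu\qquad\text{for all }y\in F.$$

**Lemma 2 (Few near-peaks).** *Fix $K$. Let $F\subset\mathcal D$ be deterministic and $H$-separated, with $H\in[\eta^K,1]$. For every deterministic $\varphi:F\to\mathbb R$, the expected number of near-peaks of $g+\varphi$ on $F$ is at most $2$.*

*Proof.* Take a smooth $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$ that vanishes outside the open unit ball. With $J=\lceil\log_2(1/H)\rceil$, set
$$\psi_z(y)=2(2\sqrt d)^\nu\,\kappa\sum_{j=0}^J2^{-j\nu}\chi\big(2^j(y-z)\big).$$
By (G1), $\|\psi_z\|_g\le C\kappa L=C/L$.

For $y\in F\setminus\{z\}$, let $j\ge0$ be the least index with $2^{-j}\le|y-z|$. Then $j\le J$ and $|y-z|\le2\sqrt d\,2^{-j}$. The $j$th bump vanishes at $y$, and every bump is maximal at $z$. Thus
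$$\psi_z(z)-\psi_z(y)\ge2\kappa|y-z|^\nu.$$
A near-peak $z$ is therefore the strict maximizer of $g+\varphi+\psi_z$ on $F$. By (G2), the expected number of near-peaks is at most
$$\sum_{z\in F}\mathbb E\big[\mathbf 1\{z\text{ is the strict maximizer of }g+\varphi\text{ on }F\}\,Z_{\psi_z}\big]\le\mathbb E\max_{z\in F}Z_{\psi_z}.$$
For any $P\ge1$, the right side is at most
$$\Big(\sum_z\mathbb EZ_{\psi_z}^P\Big)^{1/P}\le\exp\Big(\frac{\log|F|}{P}+\frac{CP}{L^2}\Big).$$
Since $\log|F|\le CL$, the choice $P=L^{3/2}$ makes this $1+o(1)$. ∎

Define $\Delta_\theta(z)=\max_{\mathcal D}(g+\pi_\theta)-(g+\pi_\theta)(z)$ and
$$\mathcal M_k=\{z\in\mathcal G_k:\ \Delta_\theta(z)\le6\varepsilon_k\text{ for some }\theta\in\Theta\}.$$

**Lemma 3 (Few possible maximizers).** *If $\nu<2$ and $k\le k_*$, then $\mathbb E|\mathcal M_k|\le L^Ch_k^{-d_*}$.*

*Proof.* Let $J=\lceil(18L^4)^{1/\nu}\rceil$ and $H=Jh_k$, so that $6\varepsilon_k\le\kappa H^\nu/3$. If $H>1$, then $|\mathcal G_k|\le L^C$ and we are done.

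Otherwise, define $\rho\le1$ by $L\rho^{2-\nu}=\kappa/3$. Split $\mathcal G_k$ by residues modulo $J$ and then into small boxes. This gives at most $L^C$ sets $F$, each $H$-separated and of diameter at most $\rho$. Let $\mathcal V$ be a net of $[-5L,5L]^d$ of radius $\kappa H^{(\nu-1)_+}/3$, with $|\mathcal V|\le L^Ch_k^{-d_*}$.

Suppose that $z\in\mathcal M_k\cap F$, with witness $\theta$. Let $v\in\mathcal V$ be nearest to $\theta-2Lz$. For $y\in F\setminus\{z\}$,
$$g(y)-g(z)+v\cdot(y-z)\le6\varepsilon_k+L|y-z|^2+\tfrac\kappa3H^{(\nu-1)_+}|y-z|.$$
Since $H\le|y-z|\le\rho\le1$, each term on the right is at most $\kappa|y-z|^\nu/3$. So $z$ is a near-peak of $x\mapsto g(x)+v\cdot x$ on $F$. Sum Lemma 2 over all pairs $(F,v)$. ∎

**Lemma 4 (Slope errors cost their square).** *Let $\Gamma(r)=\sup_{x\in\mathcal D}\{r|x-x_*|-\Delta(x)\}$. Then $\mathbb E\,\Gamma(r)\le Cr^2$ for $0<r\le1$.*

*Proof.* Let $M(v)=\max_{x\in\mathcal D}(f(x)+v\cdot x)$. We have
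$$M(v)-M(0)-v\cdot x_*=\sup_x\{v\cdot(x-x_*)-\Delta(x)\}\ge0.$$
With $v_i=r\sqrt d\,e_i$, it follows that
$$\Gamma(r)\le\sum_{i=1}^d\big[M(v_i)+M(-v_i)-2M(0)\big].$$
The function $v_i\cdot x$ on $\mathcal D$ extends to some $\phi\in C_c^\infty$ with $\|\phi\|_g\le Cr$. By (G2), the $i$th summand has expectation $\mathbb E[M(0)(Z_\phi+Z_{-\phi}-2)]$. Moreover,
$$\mathbb E(Z_\phi+Z_{-\phi}-2)^2=4\cosh(\|\phi\|_g^2)-4\le Cr^4.$$
Cauchy–Schwarz completes the proof. ∎

### A.2 Main Proofs

**Proof of Theorem 2.** Generate in advance the averaged noise for every pair $(k,z)$ with $k\le k_*$ and $z\in\mathcal G_k$. Let $\mathcal E$ be the event that each of these is at most $\varepsilon_k$ in absolute value and that Lemma 1 holds for $g$. Its complement is negligible. Since $\nu<2$, the interpolation is multilinear. On $\mathcal E$, its error for $g+\pi_\theta$ at level $k$ is at most $Lh_k^\nu+dLh_k^2\le\varepsilon_k$.

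*No maximizer is lost.* On $\mathcal E$, we claim the following at each level reached. For every $\theta$ and every maximizer $x$ of $g+\pi_\theta$, some closed level-$k$ cube containing $x$ has all its vertices in $\mathcal C_k$.

This is true for $k=0$. Assume it at level $k$. The interpolated value at $x$ is a convex combination of vertex values, so some vertex $z$ has $\Delta_\theta(z)\le\varepsilon_k$. Therefore
$$(\hat g_k+\pi_\theta)(z)\ge\max_{\mathcal D}(g+\pi_\theta)-2\varepsilon_k\ge\max_{\mathcal C_k}(\hat g_k+\pi_\theta)-3\varepsilon_k.\tag{2}$$
Thus $z\in\mathcal K_k$. Step 4 then includes all next-level grid points of that cube, which proves the claim.

Together with (1), this shows that for every $u\in\mathcal B$ and every maximizer $x$ of $g+u$, some $z\in\hat{\mathcal C}$ satisfies
$$|z-x|\le\sqrt d\,h_{\hat k},\qquad(g+u)(x)-(g+u)(z)\le\varepsilon_{\hat k}.\tag{3}$$
We may therefore take $\Xi=3\varepsilon_{\hat k}$ on $\mathcal E$, and $\Xi=2\|g\|_\infty+L\sqrt d$ otherwise.

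*Cost.* On $\mathcal E$, the first inequality of (2) shows that every point passing step 3 has $\Delta_\theta\le6\varepsilon_k$ for its witness $\theta$. Hence $\mathcal K_k\subset\mathcal M_k$ and $|\mathcal C_{k+1}|\le5^d|\mathcal M_k|$. The cost of levels $0,\dots,k$ is at most
$$X_k=2^d+\sum_{j=1}^k5^d\lceil h_j^{-2\nu}\rceil\,|\mathcal M_{j-1}|.$$
Since $\nu a=2\nu+d_*$, Lemma 3 gives $\mathbb EX_k\le L^C\varepsilon_k^{-a}$.

Level $0$ is always completed. On $\mathcal E$, the event $\hat k<k\le k_*$ implies $X_k>N$. By Markov's inequality and $a>1$,
$$\mathbb E[\varepsilon_{\hat k}\mathbf 1_{\mathcal E}]\le\varepsilon_{k_*}+\sum_{k=1}^{k_*}\varepsilon_{k-1}\frac{\mathbb EX_k}{N}\le\varepsilon_{k_*}+\frac{L^C\varepsilon_{k_*}^{1-a}}{N}\le\frac{2\eta}{L},\tag{4}$$
provided that $C_0$ is large enough. Thus $\mathbb E\,\Xi=o(\eta)$.

Finally, $|\hat{\mathcal C}|\le2^d+5^d\sum_{k<k_*}|\mathcal M_k|$ on $\mathcal E$, and $|\hat{\mathcal C}|\le\eta^{-C}$ always. Lemma 3 gives the size bound. ∎

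**Upper bounds in Theorems 1 and 3.** The paired design uses at most $L^C\eta^{-(2m+d)/(2m-2)}\le T$ evaluations in each phase. Since $t<b\le a$, this does not change the order of the source budget. Outside a negligible event, $\delta\in\mathcal B$ and $\operatorname{Lip}(\hat\delta-\delta)\le w$. In each case below we show that, outside a negligible event,
$$\Delta(\hat x)\le\xi+2w|\hat x-x_*|,\qquad\text{with }\mathbb E\xi=o(\eta).\tag{5}$$

*Adaptive design, $\nu<2$.* Take $z$ from (3) with $u=\delta$ and $x=x_*$. Since $\hat x$ maximizes $\hat g+\hat\delta$ on $\hat{\mathcal C}$,
$$\Delta(\hat x)\le3\varepsilon_{\hat k}+w|\hat x-z|\le3\varepsilon_{\hat k}+w\sqrt d\,h_{\hat k}+w|\hat x-x_*|.$$
Also $w\sqrt d\,h_{\hat k}\le dw^2+\varepsilon_{\hat k}$. By (4), we can take $\xi=4\varepsilon_{\hat k}\mathbf 1_{\mathcal E}+dw^2$.

*Fixed design, $\nu<2$.* Use the grid estimator for $g$, with $m=\nu$ and the largest mesh satisfying $2Lh^\nu\le\eta/L$. Maximize $\hat g+\hat\delta$ over $\mathcal D$. Then (5) holds with $\xi=2\eta/L$, and the cost is at most $L^C\eta^{-(2\nu+d)/\nu}$.

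*The case $\nu\ge2$.* HullBO uses a fixed design of size at most $L^C\eta^{-(2\nu+d)/(2\nu-2)}$ and achieves $\operatorname{Lip}(\hat g-g)\le w$. So (5) holds with $\xi=0$.

Doubling (5) and subtracting $\Delta(\hat x)$ gives $\Delta(\hat x)\le2\xi+\Gamma(4w)$. By Lemma 4,
$$\mathbb E\Delta(\hat x)\le o(\eta)+Cw^2=o(\eta).$$
This proves the upper bounds of Theorem 1. The upper bound of Theorem 3 follows from $R_N^{(0)}\le2N\,\mathbb E\|g\|_\infty$. ∎

## B Proofs of the Lower Bounds

Fix an $\eta$-accurate procedure with $n=N+T\le\eta^{-C}$. This restriction is assumed in Theorem 3. It is harmless in Theorem 1, where there is nothing to prove if $N>\eta^{-a_{\rm fix}}$.

List the source and target inputs together as $z_1,\dots,z_n$. Let $\mathcal F_i$ be generated by $\delta$, the internal randomness and the first $i$ responses. Given $\delta$, a target response is a noisy evaluation of $g$. Hence (G3) describes the law of $g$ given $\mathcal F_i$. Write
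$$n(x,h)=\#\{i\le n:|z_i-x|\le h\},\qquad\mathcal D_0=[\tfrac13,\tfrac23]^d,\qquad\mathcal D_1=[\tfrac14,\tfrac34]^d.$$

We fix a scale $h$ as follows.

- If $\nu>1$, define $h$ by $h^{\nu-1}=L^3\eta^{1-1/s}$.
- If $\nu\le1$, put $r=(L\eta)^{1/\nu}$, $\rho=L^2r$ and $h=L^{2/\nu}\rho$.

For $\nu>1$ we have $(\nu-1)/q=1-1/s$. So in both cases
$$\eta^{1/q}\le h\le L^C\eta^{1/q}.\tag{6}$$

### B.1 Auxiliary Lemmas

For $\nu\le1$, define the second difference $\ell_x(u)=u(x+re_1)+u(x-re_1)-2u(x)$. Let
$$V(x)=\operatorname{Var}\ell_x(g)-\operatorname{Var}(\ell_x(g)\mid\mathcal F_n).$$
This is a deterministic function of $x$ and the inputs $z_1,\dots,z_n$.

**Lemma 5 (Unresolved second differences).** *Let $\nu\le1$. Then $\operatorname{Var}\ell_x(g)\ge cr^{2\nu}$. If $n(x,h/2)\le h^{-2\nu}$, then $V(x)\le CL^{-4}r^{2\nu}$.*

*Proof.* The first claim follows from (G1) and (G3), with no data and a bump of radius $r$ at $x$.

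For the second claim we may treat the inputs as fixed. Taking Fourier transforms verifies the mixture formula
$$k_g(y)=c\int_0^\infty\zeta^{2\nu-1}e^{-\lambda^2\zeta^2/2}e^{-|y|^2/(2\zeta^2)}\,d\zeta .$$
Split the integral at $\rho$. This represents $g$ as an independent sum $U+W$, where $U$ carries $\zeta>\rho$ and $W$ carries $\zeta\le\rho$. Under the SE kernel of length $\zeta$, the variance of $\ell_x$ is at most $C\min(1,(r/\zeta)^4)$. Consequently,
$$\operatorname{Var}\ell_x(U)\le Cr^4\rho^{2\nu-4}\le CL^{-4}r^{2\nu},\qquad\operatorname{Var}\ell_x(W)\le Cr^{2\nu}.$$
The mixture formula also gives $0\le k_W(y)\le C\rho^{2\nu}e^{-|y|^2/(2\rho^2)}$.

Revealing $U$ can only increase the explained variance. The remaining observations are $W(z_i)$ plus noise, and their covariance matrix is at least $\min(\sigma^2,\sigma_0^2)I$. Therefore
$$V(x)\le\operatorname{Var}\ell_x(U)+C\sum_{i=1}^n\operatorname{Cov}\big(\ell_x(W),W(z_i)\big)^2.$$
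By Cauchy–Schwarz, the inputs within $h/2$ of $x$ contribute at most
$$Ch^{-2\nu}r^{2\nu}\rho^{2\nu}=CL^{-4}r^{2\nu}.$$
Every other input is at distance at least $h/4\ge L^2\rho/4$ from $x$ and $x\pm re_1$. These inputs contribute at most $Cne^{-L^4/16}$, which is smaller than every power of $\eta$. ∎

**Lemma 6 (An accurate output is heavily sampled).** *For every $\nu>0$,*
$$\Pr\big(\hat x\in\mathcal D_0,\ \Delta(\hat x)\le L\eta,\ n(\hat x,h)\le h^{-2\nu}\big)=o(1).$$

*Proof for $\nu>1$.* Suppose that $\hat x\in\mathcal D_0$, that $\Delta(\hat x)\le L\eta$, and that Lemma 1 holds for $f$. Moving a distance $\eta^{1/s}$ along the gradient stays in $\mathcal D$. It raises $f$ by at least $\eta^{1/s}|\nabla f(\hat x)|-L^2\eta$. Thus
$$|\nabla f(\hat x)|\le2L^2\eta^{1-1/s}=2h^{\nu-1}/L.\tag{7}$$

The event $n(\hat x,h)\le h^{-2\nu}$ belongs to $\mathcal F_n$. On it, apply (G3) to the functional $u\mapsto\partial_1u(\hat x)$. Use $\phi=\chi((\cdot-\hat x)/h)$, where $\chi$ is smooth, supported in the unit ball, and has $\partial_1\chi(0)=1$. The numerator in (G3) is $h^{-2}$ and the denominator is at most $Ch^{-2\nu}$.

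So $\partial_1f(\hat x)$ is conditionally Gaussian with standard deviation at least $ch^{\nu-1}$. Whatever its mean, (7) has conditional probability at most $C/L$.

*Proof for $\nu\le1$.* Round $\hat x$ to the nearest point $\bar x$ of a deterministic $\eta^{2/\nu}$-net of $\mathcal D$ with at most $\eta^{-C}$ points. By Lemma 1(a), $\mathbb E\Delta(\bar x)\le2\eta$.

For a fixed net point $x$, the martingale $Y_i(x)=\mathbb E[\ell_x(g)\mid\mathcal F_i]$ starts at zero. Its increments are conditionally Gaussian, and their conditional variances sum to $V(x)$. Hence $\mathbb E\exp(\alpha Y_n(x)-\alpha^2V(x)/2)=1$ for every real $\alpha$. It follows that
$$\Pr\big(|Y_n(x)|\ge r^\nu/L,\ V(x)\le CL^{-4}r^{2\nu}\big)\le2e^{-cL^2}.$$
The union of these events over the net is negligible.

Consider the $\mathcal F_n$-measurable event
$$A=\{\hat x\in\mathcal D_0,\ \ n(\hat x,h)\le h^{-2\nu},\ \ \delta\in\mathcal B,\ \ |Y_n(\bar x)|\le r^\nu/L\}.$$
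We have $n(\bar x,h/2)\le n(\hat x,h)$. By Lemmas 1 and 5 and the union bound above, the first two conditions in $A$ imply the last two outside a negligible event. It therefore suffices to show that $\Pr(A)=o(1)$.

On $A$, the variable $\ell_{\bar x}(f)$ is Gaussian given $\mathcal F_n$. Its variance is at least $cr^{2\nu}$ by Lemma 5. Its mean has absolute value at most $r^\nu/L+Lr^2=o(r^\nu)$. Since $\bar x\pm re_1\in\mathcal D$, we also have $2\Delta(\bar x)\ge\ell_{\bar x}(f)_+$. Hence
$$2\eta\ge\mathbb E\Delta(\bar x)\ge cr^\nu\Pr(A)=cL\eta\Pr(A).\qquad∎$$

### B.2 Main Proof

**Step 1: Many source points must lie near the output.** Define
$$E_0=\Big\{\sup_{\mathcal D\setminus\mathcal D_0}f<\max_{\mathcal D}f-1,\quad\max_{\mathcal D_1}g<\max_{\mathcal D}g-1\Big\}.$$
The RKHSs of Matérn and SE kernels are dense in $C(\mathcal D)$, so $(g,\delta)$ has full support in $C(\mathcal D)^2$. The conditions above define a nonempty open set. Thus $p_0=\Pr(E_0)$ is a positive constant.

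Let $E$ be the event that $E_0$ holds, Lemma 1 holds for $f$, $\Delta(\hat x)\le L\eta$, and $n(\hat x,h)>h^{-2\nu}$. Markov's inequality gives $\Pr(\Delta(\hat x)>L\eta)\le1/L$. On $E_0$, the inequality $\Delta(\hat x)\le L\eta$ forces $\hat x\in\mathcal D_0$. Lemma 6 now gives $\Pr(E)\ge p_0/2$.

So far we have used neither the order of the evaluations nor the procedure's ignorance of $\delta$. Thus $N+T\ge h^{-2\nu}=\tilde\Omega(\eta^{-b})$ even if $\delta$ is revealed in advance, as stated in Section 5.1.

By (6) and $t<b$, we have $T\le h^{-2\nu}/2$. On $E$, at least $h^{-2\nu}/2$ *source* points therefore lie within $h$ of $\hat x$. Taking expectations,
$$\sum_{i=1}^N\Pr\big(E,\ |z_i-\hat x|\le h\big)\ge\frac{p_0}{4}h^{-2\nu}.\tag{8}$$
Each such point lies in $\mathcal D_1$, and so satisfies $\max_{\mathcal D}g-g(z_i)\ge1$.

**Step 2: Adaptive designs.** We claim that, for $i\le N$,
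$$\Pr\big(E,\ |z_i-\hat x|\le h\big)\le L^Ch^{d_*}\Pr\Big(\max_{\mathcal D}g-g(z_i)\ge1\Big).\tag{9}$$
For $\nu\le1$ we have $d_*=0$, and this follows from Step 1.

For $\nu>1$, on the event on the left, (7) and Lemma 1(a) give
$$|\nabla g(z_i)+\nabla\delta(z_i)|\le2h^{\nu-1}/L+L^2h^{s-1}\le2L^2h^{s-1}.$$
The source phase precedes the target phase, so $(g,z_i)$ is independent of $\delta$. Given $(g,z_i)$, the vector $\nabla\delta(z_i)$ is Gaussian, with covariance a fixed positive multiple of the identity. The last display thus has conditional probability at most $C(L^2h^{s-1})^d$. This proves (9).

The probabilities on the right of (9) sum to at most $\min(N,R_N^{(0)})$. Combining (6), (8) and (9),
$$\min\big(N,R_N^{(0)}\big)\ge L^{-C}h^{-2\nu-d_*}=\tilde\Omega(\eta^{-a}).$$
This proves the lower bound on $N_{\rm ad}$ and the lower bound of Theorem 3. For $\nu\ge2$ it also proves the lower bound on $N_{\rm fix}$, since $a=a_{\rm fix}$.

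**Step 3: Fixed designs for $\nu<2$.** For $z\in\mathbb R^d$, define
$$A_z=\Big\{\max_{B(z,h)}f\ge\max_{B(z,1/5)}f-L\eta\Big\}.$$
By stationarity, $p_h=\Pr(A_z)$ does not depend on $z$. The $i$th event in (8) implies $A_{z_i}$, because $B(z_i,1/5)\subset\mathcal D$ when $z_i\in\mathcal D_1$. A fixed design is independent of $f$, so
$$Np_h\ge\frac{p_0}{4}h^{-2\nu}.\tag{10}$$

It remains to bound $p_h$. Choose $k$ with $h\le h_k<2h$, and let $o$ be the center of $\mathcal D$. The set $\mathcal G_k\cap B(o,1/20)$ has at least $ch^{-d}$ points.

Suppose that $A_z$ holds for one of these points and that Lemma 1 holds for $f$. Apply multilinear interpolation at a maximizer of $f$ in $B(z,h)$, and use $\eta\le h^\nu$. Some grid point $z'$ within $Ch$ of $z$ then belongs to
$$\mathcal P=\Big\{y\in\mathcal G_k\cap B(o,\tfrac1{10}):\ f(y)\ge\max_{B(o,1/10)}f-L^2h_k^\nu\Big\}.$$
Each $z'$ arises from at most $C$ points $z$. Hence $p_h\le Ch^d\,\mathbb E|\mathcal P|$ plus the probability of a negligible event.

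Split $\mathcal G_k\cap B(o,1/10)$ by residues modulo $J=\lceil L^{4/\nu}\rceil$. Each class is $H$-separated with $H=Jh_k\le1$, and $L^2h_k^\nu\le\kappa H^\nu$. So every point of $\mathcal P$ is a near-peak of $g+\delta$ on its class. Lemma 2, applied conditionally on $\delta$, gives $\mathbb E|\mathcal P|\le2J^d$.

Thus $p_h\le L^Ch^d$. By (6) and (10),
$$N\ge L^{-C}h^{-2\nu-d}=\tilde\Omega(\eta^{-a_{\rm fix}}).$$
This completes the proofs of Theorems 1 and 3. ∎
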